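# Surrogate Regret under Several Budget Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\lambda$-surrogate regret of Xu, Mao, Mei and Liu (2025) is the primary-outcome value lost when a rationed treatment is allocated according to a surrogate. Without a budget, it vanishes if the surrogate preserves the signs of treatment effects. With one budget, preserving their ranks as well is enough. We ask what a second budget requires. If the constraints do not decouple and a density condition holds, zero regret on an open set of binding budgets forces the outcome effect to be linear in the surrogate effect and resource use, among the units whose assignment is at stake. Our main theorem bounds the Huber error of the best linear fit from above and below by integrated regret. It assumes only integrability of the outcome effect. When treatment costs have dispersion $\sigma$, the best constant in a corresponding bound has order $\sigma^{-4}$. Linearity is also forced when two or more treatments are rationed.

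## 1. Introduction

Individualized treatment rules (ITRs) are often built from a surrogate endpoint because the primary outcome arrives too late. A health service may allocate a drug by its effect on a biomarker, and an advertiser may choose an audience by the effect on site visits. The usual justification is that a decision needs less information than an effect estimate. A surrogate can get the size of every effect wrong and still select the right people.

Xu et al. (2025) make this view precise through the *surrogate regret*. Without a budget, the surrogate only has to preserve the sign of the conditional average treatment effect (CATE). When at most a fraction $\lambda$ of the population can be treated, the ordering of the effects matters too. Both requirements survive any increasing distortion of the effects that fixes zero.

Many programs face more than one limit. A clinic has a fixed number of appointments and a fixed amount of money. What must a surrogate preserve then?

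We show that it must preserve the sizes of the effects, up to a linear calibration.

1. Zero regret on an open set of binding budgets is equivalent to a linear relation between the two CATEs, provided that the constraints are *coupled* (Theorem 1). Coupling cannot be dropped (Proposition 1).
2. Integrated regret bounds the error of the best linear calibration from both sides, with constants that do not depend on the primary outcome (Theorem 2). This is the main result.
3. For a headcount budget and a spending budget, we find the exact order at which this control weakens as costs become homogeneous (Theorem 3).
4. Regret also controls the departure from linearity when several treatments have separate supplies (Theorem 4).

Section 2 gives the setting and earlier work, and Section 3 gives examples. Sections 4 and 5 treat zero regret and small regret. Section 6 discusses implications and limitations. All proofs are in the Supplementary Material.

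## 2. Setup

### 2.1 Basic Notation and Assumptions

Let $X$ be the covariates. For a binary treatment, the CATEs on the primary outcome and on the surrogate are
$$\tau_Y=E[Y(1)-Y(0)\mid X],\qquad \tau_S=E[S(1)-S(0)\mid X].$$
Under unconfoundedness and overlap, they are identified from separate outcome and surrogate datasets. Our results concern these population quantities.

Treating a unit consumes a vector $C=c(X)\in[0,\infty)^m$ of resources. We call $C$ the unit's *profile* and write $\nu$ for its law. An ITR is a treatment probability $\pi(X)\in[0,1]$. It is feasible for a budget vector $\lambda$ if $E[C\pi]\le\lambda$ coordinatewise. We write $t_\pm=\max(\pm t,0)$.

**Assumption 1 (Regularity).** The CATEs are integrable, and $0<c_0\le|C|\le c_1<\infty$. Given $C=c$, the variable $\tau_S$ has a density $f(z\mid c)\le\bar f<\infty$.

For a vector of shadow prices $p\ge0$, put
$$\pi_p=\mathbf 1\{\tau_S>p\cdot C\},\qquad \lambda(p)=E[C\pi_p].$$
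The rule $\pi_p$ is the almost surely unique surrogate-optimal ITR for the budget $\lambda(p)$. For every positive budget $\lambda$, the surrogate-optimal ITR $\pi_{S,\lambda}$ has this form (Lemma S1). The $\lambda$-surrogate regret is
$$R(\lambda)=\max_{\pi:\,E[C\pi]\le\lambda}E[\tau_Y\pi]-E[\tau_Y\pi_{S,\lambda}].$$
The case $m=1$, $C=1$ is the measure of Xu et al. (2025).

**Definition 1 (Coupled profiles).** A subset of $\mathbb R^m$, $m\ge2$, is *coupled* if it is not contained in $U_1\cup U_2$ for any decomposition $\mathbb R^m=U_1\oplus U_2$ into nonzero subspaces.

A coupled set spans $\mathbb R^m$. For a finite spanning set of nonzero vectors, coupling is connectivity of the associated matroid.

**Assumption 2 (Richness).** We have $m\ge2$, and $\mathcal P\subset(0,\infty)^m$ is a nonempty connected open set of prices. For each $p\in\mathcal P$ there are $\kappa>0$ and a Borel set $\Gamma$ such that:

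(a) the restriction of $\nu$ to $\Gamma$ has coupled support;

(b) $f(z\mid c)\ge\kappa$ whenever $c\in\Gamma$ and $|z-p\cdot c|\le\kappa$.

In words, the units near the decision boundary have coupled profiles. The budgets $\lambda(\mathcal P)$ then form an open set, which may be arbitrarily small. Nothing beyond integrability is assumed about $\tau_Y$. In particular, it need not be a function of $(C,\tau_S)$.

### 2.2 Related Literature

Classical surrogate criteria, beginning with Prentice (1989), concern the evaluation of treatment effects. The meta-analytic approach judges a surrogate by how well its effects linearly predict the effects on the outcome (Daniels and Hughes, 1997; Buyse et al., 2000). Work on targeting uses weaker conditions, such as sign preservation (Yang et al., 2024) and monotonicity of a score (Fernández-Loría et al., 2022). The closest work is Xu et al. (2025), who define and estimate surrogate regret under one budget. Our results show that, under coupled budgets, their criterion leads back to a linear-prediction criterion.

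The form of optimal constrained ITRs is well known. See Bhattacharya and Dupas (2012) for one budget, Sun et al. (2021) for heterogeneous costs, Cerulli (2026) for joint budget and coverage constraints, and Sverdrup et al. (2023) for several treatments. We study the inverse question of when two CATEs induce nearly equally good allocations. Related inverse questions arise in optimal transport. González-Sanz et al. (2024) study identifiability of costs on finite spaces, and Peyré et al. (2026) study identifiability and stability through second-order geometry.

The mechanism behind Theorem 1 is classical. Preserving order in three linearly dependent directions leads to Pexider's equation (Radó and Baker, 1987), as in the uniqueness theorem of additive conjoint measurement (Debreu, 1960; Krantz et al., 1971). Stability theory for such equations goes back to Hyers (1941), and our differencing and smoothing step is a standard technique for them.

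That theory starts from an approximate equation. Small regret supplies only one-sided order comparisons that hold on average. The main new step converts these into an approximate equation with no loss in the exponent and no continuity assumption. We are not aware of an earlier bound like Theorem 2.

## 3. A Surrogate Paradox under Two Budgets

Under a single headcount budget, $R\equiv0$ whenever $\tau_Y=\psi(\tau_S)$ with $\psi$ nondecreasing and $\psi(0)=0$. The first example shows that validating a surrogate against each budget separately does not suffice.

**Example 1 (Perfect for each budget, worse than random for both).** Consider three equally likely groups.

| Group | Cost | $\tau_S$ | $\tau_Y$ |
|---|---|---|---|
| 1 | 1 | 4 | 4 |
| 2 | 2 | 7 | 5 |
| 3 | 3 | 8 | 7 |

Both CATEs are positive and increase down the table. Both decrease down the table after division by cost. Regret is therefore zero under every headcount budget alone, and under every spending budget alone.

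Now treat at most $1/3$ of the population and spend at most $2/3$ per capita. The unique surrogate-optimal ITR treats group 2 and gains $5/3$ on the outcome. Treating half of group 1 and half of group 3 is outcome-optimal and gains $11/6$. Random assignment with probability $1/3$ uses the same resources and gains $16/9>5/3$.

The surrogate values group 2 above the average of the other two groups, while the outcome values it below. Rankings cannot detect this disagreement.

**Example 2 (Headcount and spending).** The profiles $C=(1,\text{cost})$ are coupled exactly when cost takes at least three values.

**Example 3 (Quotas).** An overall cap and a cap on one subgroup give the profiles $(1,0)$ and $(1,1)$, which are not coupled. Add a cap on a second subgroup, with all four cells populated. The profiles become $(1,0,0)$, $(1,1,0)$, $(1,0,1)$ and $(1,1,1)$. Any three are linearly independent, so the four are coupled. Coupling can thus occur with equal costs.

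## 4. Surrogates with Zero Regret

A range of budgets carries only one-sided information about a unit that is always treated or never treated in that range. The following residual allows for this.

**Definition 2 (Calibration residual).** For a nonempty connected set $D$ of prices, let
$$l=\inf_{p\in D}p\cdot C,\qquad u=\sup_{p\in D}p\cdot C.$$
A unit is *marginal* for $D$ if $l\le\tau_S\le u$. Let $\tau_S^D$ be the projection of $\tau_S$ onto $[l,u]$. For $a\in\mathbb R^m$ and $b\ge0$, put $\Delta=\tau_Y-a\cdot C-b\,\tau_S^D$ and
$$\varepsilon_{a,b}=\begin{cases}|\Delta|,& l\le\tau_S\le u,\\ \Delta_+,&\tau_S<l,\\ \Delta_-,&\tau_S>u.\end{cases}$$
The pair $(a,b)$ is *admissible* if $a+bp\ge0$ for all $p\in D$.

**Theorem 1.** Under Assumptions 1 and 2, take $D=\mathcal P$. Then $R$ vanishes on $\lambda(\mathcal P)$ if and only if $\varepsilon_{a,b}=0$ almost surely for some admissible pair. In particular, zero regret implies
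$$\tau_Y=a\cdot C+b\,\tau_S\quad\text{for almost all marginal units.}$$

The term $a\cdot C$ adds the same value to all rules that exhaust the budgets. It disappears when slack budgets are included.

**Corollary 1.** Let Assumption 1 hold with $m\ge2$. Suppose that $\operatorname{supp}\nu$ is coupled, and that $f$ is continuous and positive on $\mathbb R\times\operatorname{supp}\nu$. Then $R(\lambda)=0$ for all $\lambda\in(0,\infty)^m$ if and only if $(\tau_Y)_+=b\,(\tau_S)_+$ almost surely for some $b\ge0$.

Without coupling, nonlinear relations with zero regret exist.

**Proposition 1.** Let Assumption 1 hold, and suppose $\operatorname{supp}\nu\subset U_1\cup U_2$ with $\mathbb R^m=U_1\oplus U_2$. Fix a bounded set $D$ of positive prices and any $b_1,b_2\ge0$. If the coordinates of $a$ are large enough, then
$$\tau_Y=a\cdot C+b_i\tau_S\quad\text{on }\{C\in U_i\},\quad i=1,2,$$
gives $R=0$ on $\lambda(D)$. If $U_1$ is spanned by a profile $v$, then on $\{C=tv\}$ the term $b_1\tau_S$ may be replaced by $t\,\psi(\tau_S/t)$, for any nondecreasing $\psi$ that keeps $\tau_Y$ integrable.

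## 5. Surrogates with Small Regret

Theorem 1 leaves open whether a strongly nonlinear relation could have arbitrarily small regret. We now rule this out.

### 5.1 A Two-Sided Bound

For $b\ge0$, the Huber loss is
$$H_b(t)=\int_0^1(|t|-br)_+\,dr=\begin{cases}t^2/(2b),&|t|<b,\\ |t|-b/2,&|t|\ge b.\end{cases}$$

**Definition 3 (Linear calibration error).** Let $\mathcal L(D)=\inf E[H_b(\varepsilon_{a,b})]$, where the infimum is over admissible pairs.

The slope $b$ is also the scale of the loss. A residual that is small relative to $b$ changes the decision only over a short range of prices, so its cost is quadratic. A large residual changes the decision over a wide range, so its cost is linear.

**Theorem 2.** Let Assumptions 1 and 2 hold. Let $D$ be nonempty, compact and connected, and let $O$ be open with $D\subset O\subset\mathcal P$. There is $K<\infty$, depending only on $D$, $O$ and the law of $(C,\tau_S)$, such that every integrable $\tau_Y$ satisfies
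$$\frac1K\int_{\lambda(D)}R(\lambda)\,d\lambda\ \le\ \mathcal L(D)\ \le\ K\int_{\lambda(O)}R(\lambda)\,d\lambda .$$

The left inequality is a margin argument. The right inequality is the substantive one. Under a single headcount budget it fails for every $K$, because nonlinear increasing relations have zero regret.

**Corollary 2.** In Theorem 2, suppose that $D$ has nonempty interior, $O$ is bounded, and $|\tau_Y|\le1$. Put $\bar R=\int_{\lambda(O)}R(\lambda)\,d\lambda$. The following hold with $K$ independent of $\tau_Y$.

(a) For some $a\in\mathbb R^m$ and $b\ge0$,
$$E\big[(\tau_Y-a\cdot C-b\tau_S)^2\,\mathbf 1\{\text{marginal for }D\}\big]\le K\bar R.$$

(b) Let $\pi,\pi'$ be any ITRs that differ only on marginal units and satisfy $E[C\pi]=E[C\pi']$. If $E[\tau_S\pi]\ge E[\tau_S\pi']$, then
$$E[\tau_Y\pi]\ge E[\tau_Y\pi']-K\bar R^{1/2}.$$

The powers of $\bar R$ in (a) and (b) are best possible.

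Regret is defined using only the surrogate-optimal rules. Part (b) shows that it also validates the surrogate for comparing other rules, such as decision trees or rules that use fewer covariates.

### 5.2 Nearly Homogeneous Costs

When all costs are equal, the headcount and spending budgets merge into one. The next result describes the transition.

**Theorem 3.** Let $C=(1,1+\sigma W)$, where $0<\sigma\le1/2$, $|W|\le1$, and $W$ has at least three support points. Fix the law of $(W,\tau_S)$. Suppose that $\tau_S$ is integrable, and that its density given $W=w$ is bounded above, and bounded away from zero on bounded intervals, uniformly in $w$. Fix a nondegenerate compact interval $I\subset(0,\infty)$. Let $K_\sigma$ be the least constant such that
$$\inf_{a\in\mathbb R^2,\ b\ge0}E\big[H_b(\tau_Y-a\cdot C-b\tau_S)\,\mathbf 1\{\tau_S\in I\}\big]\le K_\sigma\sup_{p\in(0,\infty)^2}R(\lambda(p))$$
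for every integrable $\tau_Y$. Then $\sigma^4K_\sigma$ is bounded above and bounded away from zero.

A fixed departure from linearity therefore produces regret of order at least $\sigma^4$ at some binding budget, and this order is attained.

### 5.3 Several Treatments

Suppose instead that there are $m\ge2$ treatments and a control, indexed by $0$. At most a fraction $\lambda_j$ of the population may receive treatment $j$. The CATEs relative to control are integrable vectors $\tau_S,\tau_Y\in\mathbb R^m$.

At prices $p$, the surrogate-optimal ITR chooses $\arg\max_j(\tau_{S,j}-p_j)$, where $\tau_{S,0}=p_0=0$. Let $\lambda(p)$ be the resulting treatment shares. As before, $R(\lambda(p))$ is the loss relative to the best feasible rule for $Y$.

**Theorem 4.** Suppose that $\tau_S$ has a bounded density that is locally bounded away from zero on a connected open set $\mathcal P\subset(0,\infty)^m$. For each compact $D\subset\mathcal P$ there is $K$, independent of $\tau_Y$, such that
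$$\inf_{a\in\mathbb R^m,\ b\ge0}E\big[H_b(|\tau_Y-a-b\tau_S|)\,\mathbf 1\{\tau_S\in D\}\big]\le K\int_{\mathcal P}R(\lambda(p))\,dp .$$

The slope is common to all treatments, and no heterogeneity in cost is needed.

## 6. Discussions

The demands on a surrogate form a hierarchy: signs without a budget, ranks under one budget, and linear calibration under coupled budgets. At the last level, a surrogate with small regret across budgets must also predict the sizes of the effects on marginal units.

This gives a way to refute a surrogate without learning the outcome-optimal ITR. Under zero regret, the average effects in all subgroups of marginal units satisfy a single linear relation with their average profiles.

The results have three limitations. They concern a range of budgets, and regret at one budget does not force linearity. The constants are not evaluated numerically, and the two sides of Theorem 2 use nested budget ranges. Finally, sampling error is not analyzed. Inference for $\mathcal L(D)$ from separate outcome and surrogate datasets is left open.

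---

# Supplementary Material

Write $Z=\tau_S$ and $T=\tau_Y$. The constant $K$ may change from line to line and never depends on $T$. Define
$$\ell(x,y)=y_+\mathbf 1\{x\le0\}+y_-\mathbf 1\{x>0\},$$
which is convex in $y$.

We use the following elementary properties of the Huber loss.

- $H_b(t)$ is even, convex and 1-Lipschitz in $t$. It is nonincreasing and 1-Lipschitz in $b$, and $H_{kb}(kt)=kH_b(t)$ for $k>0$.
- For $k\ge1$, $H_{b/k}\le kH_b$. Hence $H_b(kt)\le k^2H_b(t)$ and $H_b(s+t)\le2H_b(s)+2H_b(t)$.
- For fixed $k,r_0>0$, the integral $\int_0^{r_0}(|t|-kbr)_+dr=r_0H_{kr_0b}(t)$ lies between two positive constant multiples of $H_b(t)$.

## S1. Auxiliary Lemmas

### S1.1 Duality

**Lemma S1.** Let Assumption 1 hold.

(i) For $\lambda\in(0,\infty)^m$ there is $p\ge0$ with $\lambda(p)\le\lambda$ and $p\cdot\{\lambda-\lambda(p)\}=0$. For any such $p$, $\pi_{S,\lambda}=\pi_p$ almost surely, and
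$$R(\lambda)=\min_{q\ge0}\Big[E\,\ell(Z-p\cdot C,\ T-q\cdot C)+q\cdot\{\lambda-\lambda(p)\}\Big].\tag{S1}$$

(ii) Under Assumption 2, there is a locally bounded Borel map $q:\mathcal P\to[0,\infty)^m$ with
$$R(\lambda(p))=E\,\ell(Z-p\cdot C,\ T-q(p)\cdot C).$$

(iii) Under Assumption 2, $p\mapsto\lambda(p)$ is injective and locally bi-Lipschitz on $\mathcal P$.

*Proof.* (i) The rule $\pi=0$ is strictly feasible. For any integrable function $F$ of $X$, Lagrange duality gives
$$\max_{E[C\pi]\le\lambda}E[F\pi]=\min_{q\ge0}\{E(F-q\cdot C)_++q\cdot\lambda\}.$$
For $F=Z$, complementary slackness gives the first claims, since ties have probability zero. For $F=T$, subtract $E[T\pi_p]$ and use $y_+-y\mathbf 1\{x>0\}=\ell(x,y)$. The upper bound on $R$ given by any $q\ge0$ is weak duality and does not require $\lambda>0$.

(ii) The profiles in $\Gamma$ span $\mathbb R^m$, so every coordinate of $\lambda(p)$ is positive. The dual objective is continuous in $(p,q)$ and convex in $q$. Its minimizers satisfy $q\cdot\lambda(p)\le ET_+$, so they are locally bounded. The minimizer of least norm is Borel, being the pointwise limit of the continuous minimizers obtained by adding $|q|^2/n$.

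(iii) We have $|\lambda(p)-\lambda(p')|\le c_1^2\bar f|p-p'|$. Also,
$$(p'-p)\cdot\{\lambda(p)-\lambda(p')\}=E\big[|(p'-p)\cdot C|\,\mathbf 1\{Z\text{ lies between }p\cdot C\text{ and }p'\cdot C\}\big].$$
This is positive if $p\in\mathcal P$ and $p'\ne p$. For $p,p'$ near a given point of $\mathcal P$, it is at least $\kappa\int_\Gamma|(p'-p)\cdot c|^2\nu(dc)\ge|p'-p|^2/K$. ∎

By (iii) and invariance of domain, $\lambda(\mathcal P)$ is open. Within a compact subset of $\mathcal P$, integrals of $R$ over prices and over the corresponding budgets agree up to constant factors.

### S1.2 From Order to Linearity

The next lemma will be applied to the map $q$ from surrogate prices to outcome prices.

**Lemma S2.** Let $m\ge2$ and $0<\gamma<1$. Let $\mathcal V$ be a list consisting of the unit vectors $e_1,\dots,e_m$ and, for each edge $\{j,k\}$ of a tree on $\{1,\dots,m\}$, a vector $w$ with $|w|\le1/\gamma$ and $|w_j|,|w_k|\ge\gamma$. For locally integrable $q:\mathbb R^m\to\mathbb R^m$ and $g_v:\mathbb R\to\mathbb R$, put
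$$\mathcal E_M=\sum_{v\in\mathcal V}\int_{|p|\le M}\int_{-M}^{M}\ell\big(r,\ g_v(v\cdot p+r)-v\cdot q(p)\big)\,dr\,dp .$$
There are $K,M\ge1$, depending only on $m$ and $\gamma$, such that some $a\in\mathbb R^m$ and $b\ge0$ satisfy
$$\int_{|p|\le1}H_b(|q(p)-a-bp|)\,dp\le K\mathcal E_M .$$

*Proof.* Write $g_j=g_{e_j}$, and let
$$B=\sum_{v\in\mathcal V}\min_{t\in\mathbb R}\int_{-1}^1|g_v(s)-t|\,ds<\infty .$$
Fix a smooth probability density $\chi$ supported in $[-1/2,1/2]$. We use two relations, whose constants depend only on $N$, $m$ and $\gamma$.

For functions of $(p,r)$, write $F\preceq F'$ if for every $N$ there are $K,M,r_0>0$ with
$$\int_{|p|\le N}\int_0^{r_0}(F-F')_+\,dr\,dp\le K\mathcal E_M .$$
This relation is transitive. It is preserved by sums, by nonnegative multiples, and by substitutions $(p,r)\mapsto(p+rd,Lr)$ with $d\in\mathbb R^m$ and $L>0$.

For a function of finitely many real variables $x$, write $F\approx0$ if for every $N$ there are $K,M$ with
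$$\int_{|x|\le N}H_B(F(x))\,dx\le K\mathcal E_M .$$
This property is preserved by linear combinations. It holds for $F$ if and only if it holds for the composition of $F$ with a surjective linear map. By Jensen's inequality, it is preserved when some variables are integrated out against a bounded weight of compact support.

All coefficients, linear maps and right inverses used in these operations below are bounded in terms of $m$ and $\gamma$.

*Step 1: $v\cdot q(p)$ is nearly a function of $v\cdot p$.* The definition of $\mathcal E_M$ gives
$$g_v(v\cdot p-r)\preceq v\cdot q(p)\preceq g_v(v\cdot p+r).\tag{S2}$$
Substituting $(p\pm rv/(2|v|^2),\,r/2)$ gives
$$g_v(v\cdot p-r)\preceq g_v(v\cdot p)\preceq g_v(v\cdot p+r).\tag{S3}$$
Put $J_v(s,r)=g_v(s+r)-g_v(s-r)$ and $J_j=J_{e_j}$. Then
$$0\le|v\cdot q(p)-g_v(v\cdot p)|\preceq J_v(v\cdot p,r).\tag{S4}$$

We claim that $J_v(v\cdot p,r)\preceq KBr$ for every $v$. Let $w$ belong to the edge $\{j,k\}$, and choose $d\in\{-1,1\}^m$ with $d_iw_i=|w_i|$ for all $i$. Apply (S2) at $p\pm2rd$, to each $e_i$ and to $w$. With $L=2\|w\|_1+1$, this gives
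$$|w_j|J_j(p_j,r)\preceq\sum_i|w_i|J_i(p_i,r)\preceq w\cdot\{q(p+2rd)-q(p-2rd)\}\preceq J_w(w\cdot p,Lr).\tag{S5}$$

Since $|w_k|\ge\gamma$, we may use $s=w\cdot p$ as a coordinate in place of $p_k$. The left end of (S5) does not depend on $s$. For $Lr\le1/2$ and any constant $t$,
$$\int\chi(s)J_w(s,Lr)\,ds=\int\{\chi(s-Lr)-\chi(s+Lr)\}\{g_w(s)-t\}\,ds .$$
With the minimizing $t$, the right side is at most $2Lr\|\chi'\|_\infty B$. Averaging (S5) against $\chi(s)$ and using Jensen's inequality gives $J_j(p_j,r)\preceq KBr$. Every $j$ lies on an edge, so the claim holds for all unit vectors.

For $w$ itself, put $\theta=2/\|w\|_1$ and apply (S2) at $p\pm\theta rd$:
$$J_w(w\cdot p,r)\preceq w\cdot\{q(p+\theta rd)-q(p-\theta rd)\}\preceq\sum_i|w_i|J_i\big(p_i,(\theta+1)r\big)\preceq KBr .$$
This proves the claim.

By (S4), $|v\cdot q(p)-g_v(v\cdot p)|\preceq KBr$. The left side does not involve $r$, so integration over $r$ produces the Huber loss:
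$$v\cdot q(p)-g_v(v\cdot p)\approx0\qquad(v\in\mathcal V).\tag{S6}$$

*Step 2: the functions $g_v$ are nearly affine, with a common slope.* By (S6),
$$g_w(w\cdot p)-\sum_iw_ig_i(p_i)\approx0 .$$
Put $\beta=w_j/w_k$. Replacing $p$ by $p+h(e_j-\beta e_k)$ leaves $w\cdot p$ unchanged. Subtracting the two relations gives, in the variables $(p_j,p_k,h)$,
$$g_j(p_j+h)-g_j(p_j)+\beta^{-1}\{g_k(p_k-\beta h)-g_k(p_k)\}\approx0.\tag{S7}$$
Evaluate (S7) at $p_j=x$ and at $p_j=x'$, subtract, and set $h=s-x$. This gives
$$F(s,x,x'):=g_j(s)-g_j(x)+g_j(x')-g_j(s-x+x')\approx0 .$$

Define the smooth function $\bar g(s)=\iint g_j(s-x+x')\chi(x)\chi(x')\,dx\,dx'$. Since $\int\chi'=0$, differentiation of this convolution gives
$$\iint F\,\chi(x)\chi(x')\,dx\,dx'=g_j(s)-\bar g(s),\qquad \iint F\,\chi'(x)\chi'(x')\,dx\,dx'=\bar g''(s).$$
Thus $g_j-\bar g\approx0$ and $\bar g''\approx0$.

Put $a_j=\bar g(0)$ and $b_j=\bar g'(0)$. For $|s|\le N$, we have $|\bar g(s)-a_j-b_js|\le N\int_{-N}^N|\bar g''|$. Jensen's inequality now gives $g_j(s)-a_j-b_js\approx0$, for every $j$.

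Inserting these relations into (S7) gives $(b_j-b_k)h\approx0$. Hence $H_B(b_j-b_k)\le K\mathcal E_M$ along every edge. The tree is connected, so with $b=b_1$ and (S6) we obtain
$$|q(p)-a-bp|\approx0,\qquad g_v(s)-v\cdot a-bs\approx0\quad(v\in\mathcal V).\tag{S8}$$

*Step 3: replacing the scale $B$ by the slope.* Fix $M$ large enough for (S3) and (S8) with $N=2$, and write $\mathcal E=\mathcal E_M$. Put
$$\Sigma=\sum_v\int_{-2}^2|g_v(s)-v\cdot a-bs|\,ds .$$
For $0<\epsilon\le1$ we have $|t|\le\epsilon B+H_B(t)/\epsilon$. Therefore $\Sigma\le K(\epsilon B+\mathcal E/\epsilon)$.

The definition of $B$ gives $B\le K|b|+\Sigma$. Next, $g_1(s)-g_1(s+r)$ equals $-br$ plus two of the residuals appearing in $\Sigma$. Integrating and using (S3) gives $b_-\le K(\mathcal E+\Sigma)$. Combining these bounds,
$$B\le K(b_++\epsilon B+\mathcal E/\epsilon).$$
A small fixed $\epsilon$ yields $B\le K(b_++\mathcal E)$.

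If $b<0$, it follows in turn that $B$, $\Sigma$ and $|b|$ are at most $K\mathcal E$. We may then replace $b$ by $0$, because $H_B$ is 1-Lipschitz. In both cases we have $b\ge0$, $B\le K(b+\mathcal E)$ and
$$\int_{|p|\le1}H_B(|q(p)-a-bp|)\,dp\le K\mathcal E .$$
The inequality $H_b\le H_{b+\mathcal E}+\mathcal E\le KH_B+\mathcal E$ completes the proof. ∎

### S1.3 From Prices to Units

**Lemma S3.** Let $(C,Z,T)$ have any joint law satisfying Assumptions 1 and 2, except that profiles and prices may have coordinates of either sign. Let $D,O$ be as in Theorem 2. For a locally bounded Borel map $q:O\to\mathbb R^m$, put
$$\mathcal E=\int_OE\,\ell(Z-p\cdot C,\ T-q(p)\cdot C)\,dp .$$
Then $E[H_b(\varepsilon_{a,b})]\le K\mathcal E$ for some $a$ and $b\ge0$, where $K$ depends only on $D$, $O$ and the law of $(C,Z)$. If $q\ge0$, the pair can be taken admissible.

*Proof. Step 1: a local bound on $q$.* Fix $p^0\in O$, with $\kappa$ and $\Gamma$ as in Assumption 2. Choose a basis from the support of $\nu|_\Gamma$. Join $j$ and $k$ if some support point has nonzero $j$th and $k$th coordinates in this basis. The resulting graph is connected, since otherwise the support would not be coupled.

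Choose a spanning tree and one such support point for each edge. Around these points and the basis vectors, take small balls $N_1,\dots,N_{2m-1}$, with the basis listed first. Make them so small that any choice $v_i\in N_i$ gives a uniformly well-conditioned basis, in which the remaining vectors satisfy the conditions of Lemma S2 with one fixed $\gamma$.

Let $g(c,z)=E[T\mid C=c,Z=z]$. Jensen's inequality gives $\mathcal E\ge\int\mathcal E(c)\,\nu(dc)$, where
$$\mathcal E(c)=\int_O\int\ell\big(z-p\cdot c,\ g(c,z)-q(p)\cdot c\big)f(z\mid c)\,dz\,dp .$$
Since $\nu(N_i\cap\Gamma)>0$, we can choose $v_i\in N_i\cap\Gamma$ with
$$\mathcal E(v_i)\le\frac{\mathcal E}{\nu(N_i\cap\Gamma)},\qquad\int|g(v_i,z)|f(z\mid v_i)\,dz<\infty .$$

Let $Q$ have rows $v_1,\dots,v_m$, and change variables by
$$\tilde p=Q(p-p^0)/\rho,\quad\tilde q=Qq,\quad\tilde v=Q^{-\top}v,\quad g_{\tilde v}(s)=g(v,\ v\cdot p^0+\rho s).$$
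Take $M$ from Lemma S2. For small $\rho\le1$, independent of $T$ and $q$, the region $|\tilde p|,|r|\le M$ corresponds to a compact set of prices in $O$ and to values $z=v\cdot p+\rho r$ within $\kappa$ of $v\cdot p^0$. Extend the functions by zero outside these ranges. Then $\mathcal E_M\le K\mathcal E$.

Lemma S2 now gives $a^0$ and $b^0\ge0$ with
$$\int_{O_0}H_{b^0}(|q(p)-a^0-b^0p|)\,dp\le K\mathcal E,\tag{S9}$$
where $O_0$ is an open ball around $p^0$ that does not depend on $T$ or $q$.

*Step 2: gluing.* Choose $\eta>0$ so that the closed $\eta$-neighborhood $D_1$ of $D$ lies in $O$. Cover $D_1$ by finitely many balls $O_i$ from Step 1, centered in $D_1$, with pairs $(a^i,b^i)$. Let $(a,b)$ be a pair with the largest slope. Then (S9) holds on every ball with $H_b$ in place of $H_{b^i}$.

If $O_i\cap O_j\ne\emptyset$, Jensen's inequality on the intersection and equivalence of norms on affine maps give
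$$H_b(|a^i-a^j|+|b^i-b^j|)\le K\mathcal E .$$
The union of the balls is connected. Chaining these bounds gives
$$\int_{D_1}H_b(|y(p)|)\,dp\le K\mathcal E,\qquad y(p):=q(p)-a-bp.\tag{S10}$$

Suppose that $q\ge0$ and that $\delta=\max_{j}\max_{p\in D}(a_j+bp_j)_-$ is positive, attained at $(j,p^*)$. Then $|y|\ge\delta$ on the half-ball $\{|p-p^*|\le\eta,\ p_j\le p_j^*\}$, so $H_b(\delta)\le K\mathcal E$. Adding $\delta$ to every coordinate of $a$ makes the pair admissible and preserves (S10).

*Step 3: bounding the residual.* Write $\varepsilon=\varepsilon_{a,b}$ and $\ell_p=\ell(Z-p\cdot C,T-q(p)\cdot C)$. Let $r_0=\min(1,c_0\eta/4)$, and let $\xi$ be an independent uniform variable on $(0,1)$. Let $Z'$ be the projection of $Z$ onto $[l-r_0\xi,\ u+r_0\xi]$. Given $C$, it has density at most $\bar f+2/r_0$.

Suppose $\varepsilon=\Delta>0$. Then $Z\le u$, so $Z\le Z'\le\max(Z,l)$. At any $p\in D_1$ with $r=p\cdot C-Z'\in(0,r_0)$, the unit is untreated, and
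$$\ell_p\ge T-q(p)\cdot C\ge\varepsilon-br-c_1|y(p)| .$$
Suppose instead $\varepsilon=-\Delta>0$. Then $Z\ge l$, so $\min(Z,u)\le Z'\le Z$. At any $p\in D_1$ with $r=Z'-p\cdot C\in(0,r_0)$, the unit is treated, and the same lower bound on $\ell_p$ holds. In either case,
$$(\varepsilon-2br)_+\le\ell_p+(c_1|y(p)|-br)_+ .\tag{S11}$$

Since $D$ is connected, some $p^*$ within $\eta/4$ of $D$ satisfies $p^*\cdot C=Z'$. The ball of radius $3\eta/4$ around $p^*$ lies in $D_1$. Hence the image of Lebesgue measure on $D_1$ under $p\mapsto p\cdot C-Z'$ has density at least $1/K$ on $(-r_0,r_0)$. Integrating (S11) gives
$$\frac{H_b(\varepsilon)}K\le\int_{D_1}\ell_p\,dp+\int_{D_1}\big(c_1|y(p)|-b|p\cdot C-Z'|\big)_+\mathbf 1\{|p\cdot C-Z'|<1\}\,dp .$$
The first term has expectation at most $\mathcal E$. By the density bound for $Z'$, the second has expectation at most $K\int_{D_1}H_b(c_1|y(p)|)\,dp$. This is at most $K\mathcal E$ by (S10). ∎

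## S2. Proofs of Results in Section 4

### S2.1 Proof of Theorem 1

Let $(a,b)$ be admissible for a set $D$, let $p\in D$, and put $q=a+bp$. Then $T-q\cdot C=\Delta+b(\tau_S^D-p\cdot C)$. An untreated unit has $\tau_S^D\le p\cdot C$ and $\Delta_+\le\varepsilon_{a,b}$. A treated unit has $\tau_S^D\ge p\cdot C$ and $\Delta_-\le\varepsilon_{a,b}$. By (S1),
$$R(\lambda(p))\le E\big(\varepsilon_{a,b}-b|p\cdot C-\tau_S^D|\big)_+ .\tag{S12}$$
This proves sufficiency.

Conversely, suppose that the regret vanishes, and take $q(p)$ from Lemma S1. By (S9) with $\mathcal E=0$, every point of $\mathcal P$ has a neighborhood on which $q(p)=a+bp$ almost everywhere, with $b\ge0$. Connectedness makes $(a,b)$ the same throughout $\mathcal P$. It is admissible because $q\ge0$.

By Fubini's theorem, almost every unit satisfies $\ell(Z-s,\ T-a\cdot C-bs)=0$ for almost all $s\in(l,u)$. If $Z<u$, let $s\downarrow\max(Z,l)$ to obtain $\Delta\le0$. If $Z>l$, let $s\uparrow\min(Z,u)$ to obtain $\Delta\ge0$. The event $Z\in\{l,u\}$ has probability zero, so $\varepsilon_{a,b}=0$ almost surely. ∎

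### S2.2 Proof of Corollary 1

If $T_+=bZ_+$, the optimal value for $T$ is $b$ times that for $Z$. The surrogate-optimal rule treats only units with $Z>0$, so it attains this value.

Conversely, Assumption 2 holds with $\mathcal P=(0,\infty)^m$, for which $l=0$ and $u=\infty$. Theorem 1 gives $T=a\cdot C+bZ$ on $\{Z\ge0\}$ and $T\le a\cdot C$ on $\{Z<0\}$. It remains to show that $a=0$.

Fix $j$. Take $p_j=0$ and $p_i=1$ for $i\ne j$, and let $\lambda=\lambda(p)+e_j$. By (S1), zero regret gives $q\ge0$ with $q_j=0$ and $\ell(Z-p\cdot C,T-q\cdot C)=0$ almost surely.

A profile $c$ off the $j$th axis has $p\cdot c>0$. For almost every such $c$, letting $z\to p\cdot c$ from both sides gives $(a+bp-q)\cdot c=0$. Thus
$$\operatorname{supp}\nu\subset\mathbb Re_j\cup(a+bp-q)^\perp .$$
The $j$th coordinate of $a+bp-q$ is $a_j$. If it were nonzero, these subspaces would be complementary, contradicting coupling. ∎

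### S2.3 Proof of Proposition 1

For $p\in D$, define $q$ by $(q-a)\cdot c=b_i\,p\cdot c$ for $c\in U_i$. In the last case, use $(q-a)\cdot v=\psi(p\cdot v)$ on $U_1$ instead. The vector $q-a$ is bounded over $D$, so $q\ge0$ for large $a$. The variables $T-q\cdot C$ and $Z-p\cdot C$ never have opposite signs. Weak duality gives zero regret. ∎

## S3. Proofs of Results in Section 5

### S3.1 Proof of Theorem 2

Shrinking $O$ only strengthens the right inequality, so assume that its closure is compact in $\mathcal P$. By Lemma S1(iii), we may integrate over prices instead of budgets. The right inequality then follows from Lemmas S1(ii) and S3.

For the left inequality, integrate (S12) over $D$. The image of Lebesgue measure on $D$ under $p\mapsto p\cdot C-\tau_S^D$ has uniformly bounded density. It is supported within $c_1\operatorname{diam}(D)$ of zero. Hence
$$\int_DR(\lambda(p))\,dp\le K\,E[H_b(\varepsilon_{a,b})]$$
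for every admissible pair. ∎

### S3.2 Proof of Corollary 2

Lemma S3 supplies a pair with $E[H_b(\varepsilon)]\le K\bar R\le K$. By Assumption 2 at an interior point of $D$, the map
$$(a,b)\mapsto E\big[|a\cdot C+bZ|\,\mathbf 1\{\text{marginal}\}\big]$$
is a norm. With $\theta=|a|+b$, it follows that $E\varepsilon\ge\theta/K-1$. Jensen's inequality gives $H_\theta((\theta/K-1)_+)\le K$, so $\theta$ is bounded independently of $T$. Thus $b$ and $\varepsilon$ are uniformly bounded, and (a) follows from $t^2\le2(b+|t|)H_b(t)$.

For (b), the hypotheses give
$$E[T(\pi'-\pi)]\le E\big[|T-a\cdot C-bZ|\,\mathbf 1\{\text{marginal}\}\big].$$
Now apply (a) and the Cauchy–Schwarz inequality.

For sharpness, choose $N$ such that $N-1$ bounds $p\cdot C$ over $O$. Let $Z_N$ be the projection of $Z$ onto $[-N,N]$, let $\beta=1/(2N)$, and take $T=\beta Z_N+\delta\sin Z$ with $0<\delta\le\beta$. The choice $q=\beta p$ in (S1) gives
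$$R(\lambda(p))\le E(\delta-\beta|Z-p\cdot C|)_+\le K\delta^2\qquad(p\in O).$$

Let $\phi$ be the least-squares residual of $\sin Z$ on $(C,Z)$ among marginal units, and zero elsewhere. It is bounded and not almost surely zero. The left side of (a) is at least $\delta^2E\phi^2$. The rules $\pi=1/2$ and $\pi'=1/2+\phi/(2\|\phi\|_\infty)$ have equal resource use and equal surrogate value. Their outcome values differ by $\delta E\phi^2/(2\|\phi\|_\infty)$. Letting $\delta\to0$ shows that both powers are optimal. ∎

### S3.3 Proof of Theorem 3

Here $K$ is also independent of $\sigma$. Write $R^*=\sup_pR(\lambda(p))$. The functions $a\cdot C+bZ$ are exactly the affine functions of $(W,Z)$.

*Upper bound.* Rescaling $Z$ preserves $R^*$ and changes the Huber loss by bounded factors, so assume $\min I\ge4$. Let $s_i=\min I+i\sigma$ for $0\le i\le n=\lceil|I|/\sigma\rceil$.

For each $i$, form an auxiliary population with profile $\tilde C=(1,W)$ and with $\tilde Z$ uniform on $[-6,6]$, independent of $W$. Given $(W,\tilde Z)$, draw $\tilde T$ from the conditional law of $T$ given $W$ and $Z=s_i+\sigma\tilde Z$. Expectations of nonnegative functions in this population are within constant factors of $\sigma^{-1}$ times the original expectations restricted to $\{|Z-s_i|\le6\sigma\}$.

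For $\tilde p\in\tilde O=(-4,4)\times(1/2,3/2)$, put
$$p=(s_i+\sigma\tilde p_1-\tilde p_2,\ \tilde p_2),\qquad\tilde q(\tilde p)=\big(q_1(p)+q_2(p),\ \sigma q_2(p)\big),$$
with $q$ from Lemma S1. Then $p>0$, $p\cdot C=s_i+\sigma\tilde p\cdot\tilde C$, and $q\cdot C=\tilde q\cdot\tilde C$. The auxiliary population therefore has $\mathcal E\le KR^*/\sigma$.

Apply Lemma S3 with $\tilde D=[-3,3]\times\{1\}$, for which all units with $|\tilde Z|\le2$ are marginal. The law of $(\tilde C,\tilde Z)$ does not depend on $i$ or $\sigma$, so neither does the constant. We obtain affine functions $h_i(W,Z)$, with slopes $b_i\ge0$ in $Z$, such that
$$E\big[H_{\sigma b_i}(T-h_i)\,\mathbf 1\{|Z-s_i|\le2\sigma\}\big]\le KR^* .\tag{S13}$$

Let $b=\max_ib_i$, and let $h$ be a corresponding $h_i$. The event $\{|Z-s_i|\le\sigma\}$ has probability of order $\sigma$ and lies in both windows $i$ and $i+1$. Let $\delta_i$ be the conditional mean of $|h_i-h_{i+1}|$ on this event. By (S13) and Jensen's inequality, $H_{\sigma b}(\delta_i)\le KR^*/\sigma$. Equivalently,
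$$H_b(\delta_i/\sigma)\le KR^*/\sigma^2 .$$

The coefficients of $h_i-h_{i+1}$ in the basis $1,\ W,\ (Z-s_i)/\sigma$ are at most $K\delta_i$ in absolute value. Hence $|h_i-h_{i+1}|\le K\delta_i/\sigma$ on $\{Z\in I\}$. On that event, every $h_i$ is within $\delta=Kn\max_j\delta_j/\sigma$ of $h$. The windows cover $I$, and $H_b\le H_{\sigma b_i}$, so
$$E\big[H_b(T-h)\mathbf 1\{Z\in I\}\big]\le KnR^*+2H_b(\delta)\le KnR^*+Kn^2\sigma^{-2}R^*\le K\sigma^{-4}R^* .$$

*Lower bound.* Take $T=\psi(Z)$ with $\psi(z)=z+\arctan z$. The objective in the theorem is a positive continuous function of the coefficients of $(1,W,Z)$. It tends to infinity with those coefficients, by the norm argument in Section S3.2. Its infimum is therefore a positive constant independent of $\sigma$.

For $p>0$, let $s=p_1+p_2$ and
$$q=\big(\psi(s)-p_2\psi'(s),\ p_2\psi'(s)\big).$$
Since $\psi$ is concave on $[0,\infty)$ and $\psi(0)=0$, we have $q\ge0$. Also,
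$$p\cdot C=s+\sigma p_2W\ge s/2,\qquad q\cdot C=\psi(s)+\psi'(s)\,\sigma p_2W .$$
The function $z^2\psi''(z)$ is bounded, so Taylor's theorem gives $|\psi(p\cdot C)-q\cdot C|\le K\sigma^2$ uniformly in $p$. Since $\psi'\ge1$, (S1) gives
$$R(\lambda(p))\le E\big(K\sigma^2-|Z-p\cdot C|\big)_+\le K\sigma^4 .$$
Hence $K_\sigma\ge\sigma^{-4}/K$. ∎

### S3.4 Proof of Theorem 4

Enlarge $D$ to a compact connected subset of $\mathcal P$. Give every vector a zeroth coordinate equal to $0$, and write $x_{jk}=x_j-x_k$. Let $J$ be the arm that the surrogate chooses at price $p$.

Every arm has positive share when $p\in\mathcal P$. The duality and selection arguments of Lemma S1 give a locally bounded Borel map $q\ge0$ with
$$R(\lambda(p))=E\,\ell^*_p,\qquad\ell_p^*=\max_{0\le j\le m}\{T_j-q_j(p)\}-\{T_J-q_J(p)\}.$$
On $\{J\in\{j,k\}\}$, almost surely,
$$\ell_p^*\ge\ell\big(Z_{jk}-p_{jk},\ T_{jk}-q_{jk}(p)\big).$$
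Put $\mathcal E=\int_{\mathcal P}R(\lambda(p))\,dp$.

Fix $p^0\in\mathcal P$ and a small $\eta>0$. Let $F_{jk}$ be the event that
$$|Z_{jk}-p^0_{jk}|<\eta\quad\text{and}\quad-2\eta<Z_{ik}-p^0_{ik}<-\eta\ \text{ for all } i\notin\{j,k\}.$$
For $p$ near $p^0$, this event implies $J\in\{j,k\}$. The density of $Z_{jk}$ restricted to $F_{jk}$ is bounded away from zero near $p^0_{jk}$.

Apply Jensen's inequality with $g_{jk}(s)=E[T_{jk}\mid Z_{jk}=s,\ F_{jk}]$, for the pairs $(j,0)$ with $1\le j\le m$ and the pairs $(j,j+1)$ with $1\le j<m$. These correspond to the vectors $e_j$ and $e_j-e_{j+1}$, which satisfy the conditions of Lemma S2. Rescaling as in Step 1 of Lemma S3 gives (S9). The gluing in Step 2 then gives (S10) on a neighborhood $D_1$ of $D$.

Let $\Delta=T-a-bZ$. For a unit with $Z\in D$ and $\Delta_j\ne0$, consider the prices
$$p=Z+\operatorname{sign}(\Delta_j)\,re_j+\sum_{i\notin\{0,j\}}t_ie_i,\qquad r,t_i\in(0,r_0),$$
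where $r_0\le1$ is small enough that $p\in D_1$. At these prices, $J=0$ if $\Delta_j>0$, and $J=j$ if $\Delta_j<0$. In both cases $\ell_p^*\ge|\Delta_j|-br-|y(p)|$. Therefore
$$(|\Delta_j|-2br)_+\le\ell^*_p+\big(|y(p)|-b|p_j-Z_j|\big)_+ .$$

Integrate over these prices and take expectations on $\{Z\in D\}$. The density of $Z_j$ restricted to this event is bounded, so
$$E\big[H_b(\Delta_j)\mathbf 1\{Z\in D\}\big]\le K\mathcal E+K\int_{D_1}H_b(|y(p)|)\,dp\le K\mathcal E .$$
Summing over $j$ proves the theorem. ∎
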